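\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\IoU}{\mathsf{IoU}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Accurate but Uncovered - Formally Relating Object-Level IoU and Scene-Level Safety for Rotated 2D Object Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Object-Level IoU and Scene-Level Safety}
\institute{}
\maketitle

\begin{abstract}
In this paper, we ask when a guarantee on the Intersection-over-Union (IoU) of every detected object carries over to the region occupied by the whole scene. For $N$ rotated and possibly overlapping boxes, we prove that the required accuracy is essentially polynomial in $N$. If every object has IoU at least $1-N^{-\gamma}$, the predicted and the true region have IoU at least $c\gamma^2$. In contrast, already for $\gamma=\exp(-C(\log\log\log N)^2)$ there are scenes in which the predictions miss all but a vanishing fraction of the occupied area. These scenes come from a new arithmetic construction of Nikodym type. Finally, we show that the same threshold governs the free space consumed by safety post-processing, for every post-processor that guarantees coverage.
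\end{abstract}

\section{Introduction}\label{sec:intro}

Object detectors in autonomous systems are evaluated one object at a time. A motion planner, however, acts on the union of all detected boxes and treats its complement as free. A safety argument therefore has to connect the accuracy of single boxes with the accuracy of this union.

For one object, the connection between accuracy and safety was made by Schuster, Seferis, Burton and Cheng~\cite{schuster}. If two axis-aligned boxes have IoU at least $\alpha$, enlarging either of them by the factor $(2-\alpha)/\alpha$ covers the other. They also stress that compensating the imprecision should not make the system overly conservative. For axis-aligned boxes their theorem controls whole scenes as well, as we recall in Example~\ref{ex:aligned}.

In this paper, we consider scenes in which \emph{every object has its own orientation}. Here the classical Besicovitch construction shows that no fixed threshold $\alpha<1$ controls the union. The problem is then how fast $\alpha$ must approach $1$ as the number $N$ of objects grows. We write $\alpha=1-N^{-\gamma}$. Our key result (Theorem~\ref{thm:main}) is that every constant $\gamma>0$ keeps the IoU of the two unions bounded away from zero, whereas
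\[
\gamma=\exp\bigl(-C(\log\log\log N)^2\bigr)
\]
does not. The second statement is the harder one. It says that lengthening rectangles by a fraction $\varepsilon$ can multiply the area of their union by an arbitrarily large factor, with a number of rectangles that is almost polynomial in $1/\varepsilon$. Used directly, the classical examples need at least exponentially many.

Subsequently, we turn to the motion planner. At polynomial accuracy, plain enlargement blocks only a constant multiple of the occupied area. Below the threshold above, no safe post-processor achieves this, even on scenes where the detector happens to be exact.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:planner} applies it to post-processing. Section~\ref{sec:conclusion} lists what remains open. The three supporting lemmas are proved in the appendix.

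\section{Related Work}\label{sec:related}

Enlarging predicted boxes as a safety measure was proposed with a measured factor in~\cite{cheng} and with a worst-case factor in~\cite{schuster}. Later work developed coverage-oriented metrics for 3D detectors~\cite{liao} and conformal margins calibrated over whole scenes~\cite{conformal}. These results concern whether objects are covered, while we compare the areas of the unions. The same geometric question arises in volume estimation. Bhore et al.~\cite{bhore} note that a $(1+\varepsilon)$-expansion of fat objects changes the volume of their union little, and that the relation is not obvious for non-fat objects.

In harmonic analysis, lengthening $N$ rectangles by a constant factor is known to increase the area of their union by an unbounded factor~\cite{fefferman}, of order $\log N$ in the worst case~\cite{keich,katz}. Unions of sets that are almost covered by a given set are the subject of Solyanik estimates~\cite{hp,mukherjee}. These hold for balls and axis-aligned boxes, and fail for rotated boxes. Theorem~\ref{thm:main} determines, nearly sharply, how many boxes the failure needs. It is a finite counterpart of Nikodym's sets~\cite{nikodym}; neighborhoods of truncated Nikodym sets are studied by Altaf~\cite{altaf}. Arithmetic constructions of lines that avoid each other's marked points appear in~\cite{hpvz,pohoata}, and the latter matches the exponent of~\cite{cpz}. There, the neighborhoods that are guaranteed to be avoided have vanishing total area, whereas we need them to make up almost all of the union.

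Several of our ingredients are classical. Lemma~\ref{lem:cover} adapts the Fourier proof~\cite{bourgain} of C\'ordoba's estimate~\cite{cordoba}. Lemma~\ref{lem:refine} uses Kolmogorov's survival estimate for critical branching, in the spirit of the random Kakeya sets of Bateman and Katz~\cite{bk}. Lemma~\ref{lem:split} uses a Jacobi-symbol version of the quadratic-residue example of R\'edei and Megyesi~\cite{redei}, together with layered parity checks as in~\cite{elias,spielman}. To our knowledge, the resulting construction and the threshold are new.

\section{Safe Post-Processing in Scenes with Many Objects}\label{sec:setup}

A \emph{box} is a closed rectangle of positive area in the plane, in any orientation. We write $|A|$ for area and $\IoU(A,B)=|A\cap B|/|A\cup B|$. As in~\cite{schuster}, the \emph{$k$-expansion} $kR$ of a box $R$ scales it by $k$ about its center. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

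\begin{definition}
A \emph{scene} is a finite nonempty list of pairs $(P_i,G_i)$, each consisting of a predicted box and a ground-truth box. It is \emph{$\alpha$-accurate} if $\IoU(P_i,G_i)\ge\alpha$ for all $i$. Its \emph{scene IoU} is $\IoU(\bigcup_iP_i,\bigcup_iG_i)$. We denote by $\Psi(N,\alpha)$ the infimum of the scene IoU over all $\alpha$-accurate scenes with at most $N$ objects.
\end{definition}

Ground-truth boxes may overlap, as they do in camera images with occlusion. Overlap is essential: if the $G_i$ are disjoint, adding up areas shows that the scene IoU is at least $\alpha$.

\section{Mathematically Associating Object IoU and Scene IoU}\label{sec:main}

\subsection{The Question and the Axis-Aligned Case}

\begin{question}\label{q}
How close to $1$ must $\alpha$ be, as a function of $N$, for $\Psi(N,\alpha)$ to stay bounded away from zero?
\end{question}

\begin{example}\label{ex:aligned}
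Suppose that all boxes of an $\alpha$-accurate scene are axis-aligned. What can be said about its scene IoU?
\end{example}

\noindent\emph{(Solution to Example~\ref{ex:aligned})} Put $k=(2-\alpha)/\alpha$ and $I_i=P_i\cap G_i$. The box $I_i$ has IoU at least $\alpha$ with both $P_i$ and $G_i$, so $kI_i$ contains both by~\cite[Theorem~1]{schuster}. On a line, the $k$-expansion of an interval lies in the $k$-expansion of any interval containing it. Applying this to connected components shows that expansion multiplies the length of a union of intervals by at most $k$. Expanding first horizontally and then vertically gives $|\bigcup kI_i|\le k^2|\bigcup I_i|$. The scene IoU is thus at least $k^{-2}$, regardless of $N$. \qed

\medskip
For rotated boxes, the positive half of the answer rests on the following lemma, proved in Appendix~\ref{app:cover}. The set $E$ in it is arbitrary, so it also applies to predicted masks.

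\begin{lemma}\label{lem:cover}
Let $0<\gamma\le1$ and $\varepsilon=N^{-\gamma}\le1/2$. Let $E$ be measurable, and let $R_i$ be at most $N$ boxes with $|R_i\cap E|\ge(1-\varepsilon)|R_i|$. Then $|\bigcup_iR_i|\le C\gamma^{-2}|E|$.
\end{lemma}

\subsection{Building Scenes from Patterns}

For the negative half we use coordinates $(t,y)$ and a large integer $M$. To most integers $\tau\in[0,M)$ we attach a family of long thin tubes. These tubes should be spread out near $t=\tau$, while the tubes of all other families should together cover very little there. The ground truth will extend just past $t=\tau$, and the prediction will stop just before it.

\begin{definition}
A \emph{pattern} $\Pi$ of size $Q$ is a list of affine functions $\lambda_1,\dots,\lambda_Q$ with slopes in $[0,1]$. Its \emph{strips} are the sets
\[
\{(t,y):0\le y-\lambda_u(t)-z<1/Q\},\qquad 1\le u\le Q,\quad z\in\ZZ .
\]
Let $X_\Pi(t)$ be the number of strips containing $(t,y)$, for $y$ uniform in $[0,1)$. It has mean $1$. We write $\cov_\Pi(t)=\Pr[X_\Pi(t)\ge1]$, and $\var_\Pi(t)$ for its variance.
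\end{definition}

A \emph{tube} of width $w$ is a set $\{0\le t\le M,\ 0\le y-\lambda(t)<w\}$ with $\lambda$ affine. The \emph{root} is the tube $[0,M]\times[0,1)$. To \emph{refine} a tube by $\Pi$, identify it with $[0,M]\times[0,M^2)$ through the coordinate $M^2(y-\lambda(t))/w$. Shift all strips of $\Pi$ vertically by one uniform random number in $[0,1)$. Then replace the tube by those strips that stay inside it for all $0\le t\le M$. A family of tubes is refined by refining each member with a fresh independent shift.

The next lemma, proved in Appendix~\ref{app:refine}, says that small variance preserves a cross-section, while repeating a pattern of small coverage shrinks it.

\begin{lemma}\label{lem:refine}
Refine the root successively by $\Pi_1,\dots,\Pi_\Gamma$, where $\Gamma\le M/4$. Let $U(t)$ be the length of the cross-section at $t\in[0,M]$ of the union of the resulting tubes.
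\begin{enumerate}
\item[(i)] $\EE\,U(t)\ge\frac14\bigl(1+\sum_{g}\var_{\Pi_g}(t)\bigr)^{-1}$.
\item[(ii)] If the last $h\ge1$ patterns all equal $\Pi$ and $\kappa=\cov_\Pi(t)<1$, then $\EE\,U(t)\le\frac{2\kappa}{h(1-\kappa)}$.
\end{enumerate}
\end{lemma}

Each refinement multiplies the number of tubes by a power of $M$, so we can afford very few. Separating the integers in $[0,M)$ by repeated halving would take $\log_2M$ levels. The following lemma is the core of the construction and achieves the separation with far fewer. Its proof is in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
For every large integer $L$ there exist
\begin{itemize}
\item an integer $M\in[2^L,4^L]$ and a set $A\subseteq\{0,\dots,M-1\}$ omitting at most $M/L$ of these integers;
\item partitions $\mathcal A_0=\{A\},\mathcal A_1,\dots,\mathcal A_W$ of $A$, each refining the previous one, where $\mathcal A_W$ consists of singletons and $W\le\exp(C(\log\log L)^2)$;
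\item numbers $e_1,\dots,e_W\ge0$ with $\sum_ii^2e_i\le50$;
\item patterns $\Pi_{i,B}$ of size at most $M$, for $1\le i\le W$ and $B\in\mathcal A_i$,
\end{itemize}
with the following property. Let $\tau\in B\in\mathcal A_i$ with $i\ge1$, and let $|\sigma|\le1/8$. Then
\begin{equation}\label{eq:split}
\var_{\Pi_{i,B}}(\tau+\sigma)\le e_i|\sigma|
\qquad\text{and}\qquad
\sum_{B'}\cov_{\Pi_{i,B'}}(\tau+\sigma)\le\frac56 .
\end{equation}
The sum runs over the \emph{siblings} of $B$, that is, the other classes of $\mathcal A_i$ inside the same class of $\mathcal A_{i-1}$.
\end{lemma}

\subsection{The Accuracy Threshold}

With these lemmas we can answer Question~\ref{q}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,N_0>0$ such that the following holds. Let $N\ge N_0$, $0<\gamma\le1$ and $\alpha=1-N^{-\gamma}\ge1/2$, and put
\[
\gamma_N=\exp\bigl(-C(\log\log\log N)^2\bigr).
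\]
\begin{enumerate}
\item[(a)] $\Psi(N,\alpha)\ge c\gamma^2$.
\item[(b)] If $\gamma\le\gamma_N$, then $\Psi(N,\alpha)\le C/\log(1/\gamma)$. This is witnessed by a scene in which every $P_i$ is obtained from $G_i$ by shortening it along its own axis.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $E=\bigcup_i(P_i\cap G_i)$. This set lies in both unions and covers at least a fraction $\alpha$ of every $P_i$ and every $G_i$. By Lemma~\ref{lem:cover}, both unions have area at most $C\gamma^{-2}|E|$.

For (b), take the objects of Lemma~\ref{lem:split} and an integer $\rho$ with $2\le\rho\le L$. We build random tubes, estimate two areas, and choose $L$ and $\rho$ at the end.

\smallskip\noindent\emph{The tubes.}
Let $\Pi_0$ be the pattern with $\lambda_1(t)=0$ and $\lambda_2(t)=\frac12+t$. Modulo $1$, its two strips overlap in length $\|t\|$, the distance from $t$ to $\ZZ$. Hence
\begin{equation}\label{eq:zero}
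\cov_{\Pi_0}(t)=1-\|t\|,\qquad\var_{\Pi_0}(t)=2\|t\| .
\end{equation}
Let $\mathcal T_0(A)$ be the root refined $\rho$ times by $\Pi_0$. For $B\in\mathcal A_i$, let $\mathcal T_i(B)$ be the family of its parent class, refined $\rho i^2$ times by $\Pi_{i,B}$. All children of a class start from the same realization of its family. Each final family $\mathcal T_W(\{\tau\})$ results from $\Gamma\le2\rho W^3$ refinements, and $\Gamma\le M/4$ for large $L$.

Keep the families $\mathcal T_W(\{\tau\})$ with $\tau\in A$ and $\tau\ge M/2$; there are at least $M/4$ of them. The \emph{body} of a tube in such a family is its part over $0\le t\le\tau-\frac14$. Its \emph{tip} is its part over $|t-\tau|\le\frac18$. Let $E$ be the union of all bodies and $F$ the union of all tips.

\smallskip\noindent\emph{The tips are large.}
By Equations~\ref{eq:split} and~\ref{eq:zero}, the variances at $\tau+\sigma$ of the patterns leading to $\mathcal T_W(\{\tau\})$ sum to at most $52\rho|\sigma|$. Tips of different $\tau$ are disjoint, so Lemma~\ref{lem:refine}(i) gives
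\begin{equation}\label{eq:tips}
\EE|F|\ge\frac M4\int_{-1/8}^{1/8}\frac{d\sigma}{4(1+52\rho|\sigma|)}\ge\frac{M\log\rho}{416\,\rho}.
\end{equation}

\smallskip\noindent\emph{The bodies are small.}
All bodies lie over $[0,M-1]$. We bound the cross-section of $E$ at such a $t$ in three cases.
\begin{enumerate}
\item Suppose $\|t\|>\frac18$. Every body lies in a tube of $\mathcal T_0(A)$. By Equation~\ref{eq:zero} and Lemma~\ref{lem:refine}(ii), the expected length is at most $14/\rho$.
\item Suppose $|t-\tau|\le\frac18$ with $\tau\in A$. A body over $t$ belongs to some $\tau'\ne\tau$. Let $i$ be the first level at which $\tau$ and $\tau'$ are separated. The body lies in a tube of $\mathcal T_i(B')$ for a sibling $B'$ of the class of $\tau$. By Equation~\ref{eq:split} and Lemma~\ref{lem:refine}(ii), the expected length is at most
\[
\sum_{i=1}^W\sum_{B'}\frac{12\,\cov_{\Pi_{i,B'}}(t)}{\rho i^2}\le\sum_{i\ge1}\frac{10}{\rho i^2}\le\frac{17}{\rho}.
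\]
\item The remaining $t$ lie within $\frac18$ of an integer omitted by $A$. They have measure at most $M/L\le M/\rho$, and each cross-section has length at most $1$.
\end{enumerate}
Thus $\EE|E|\le18M/\rho$. Comparing with Equation~\ref{eq:tips}, we can fix an outcome with
\begin{equation}\label{eq:ratio}
|E|\le\frac{7500}{\log\rho}\,|F| .
\end{equation}

\smallskip\noindent\emph{The boxes.}
For each retained tube, consider rectangles whose long sides lie on its two boundary lines. Let $P$ be the largest one in the closure of the body. Let $G$ be the smallest one containing the part of the tube over $[0,\tau+\frac18]$. Then $P\subseteq G$. The tube lies in the root, so its width is at most $1$ and its slope is at most $1/M$ in absolute value. Squaring off the ends therefore changes a length by at most $1/M$, and
\[
\IoU(P,G)\ge\frac{\tau-\frac14-\frac1M}{\tau+\frac18+\frac1M}\ge1-\frac1\tau\ge1-2^{1-L}.
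\]
The predictions cover area at most $|E|$, and the ground-truth boxes contain $F$. By Equation~\ref{eq:ratio}, the scene IoU is at most $7500/\log\rho$.

\smallskip\noindent\emph{The parameters.}
A refinement replaces a tube by at most $M^3$ tubes. The number of objects is thus at most $M^{3\Gamma+1}\le2^{16L\rho W^3}$. Put
\[
m=\log_2N,\quad\gamma'=\max(\gamma,m^{-1/2}),\quad L=\lceil\gamma'm\rceil+1,\quad\rho=\lfloor(\gamma')^{-1/2}\rfloor .
\]
For large $N$ we have $\gamma'\le\gamma_N$, $\sqrt m\le L\le2\gamma'm\le m$ and $2\le\rho\le L$. The scene is $\alpha$-accurate because $2^{1-L}\le N^{-\gamma}$. It has at most $N$ objects because
\[
16L\rho W^3\le32\sqrt{\gamma_N}\,W^3m\le m,
\]
provided the constant in $\gamma_N$ is large compared with the one in Lemma~\ref{lem:split}. Finally, $\alpha\ge1/2$ means $\gamma\ge1/m$. Hence $\gamma'\le\sqrt\gamma$ and $\log\rho\ge c\log(1/\gamma)$, which proves (b). \qed
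\end{proof}

In particular, the predictions in (b) leave a fraction $1-O(1/\log(1/\gamma))$ of the occupied area uncovered. Giving all boxes a common height interval produces the same effect for 3D boxes with a yaw angle.

\section{Connecting Motion Planners with Scene-Level Coverage}\label{sec:planner}

A post-processor receives the list of predictions and returns a measurable region that the planner must avoid. We call it \emph{safe} if this region contains $\bigcup G_i$ in every $\alpha$-accurate scene. Its \emph{overhead} on a scene is the area of the region divided by $|\bigcup G_i|$. A post-processor may use all predictions jointly and may return any shape.

\begin{corollary}\label{cor}
Let $N,\gamma,\alpha$ be as in Theorem~\ref{thm:main}, and put $\varepsilon=1-\alpha$.
\begin{enumerate}
\item[(a)] If $\varepsilon\le5^{-4}$, expanding every prediction by $k=1/(1-2\sqrt\varepsilon)$ is safe. Its overhead is at most $C\gamma^{-2}$ on all $\alpha$-accurate scenes with at most $N$ objects.
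\item[(b)] If $\gamma\le\gamma_N$, every safe post-processor has overhead at least $c\log(1/\gamma)$ on some scene with at most $N$ objects in which all predictions are exact.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\IoU(P,G)\ge\alpha$ and $x\in G$. For $\sqrt\varepsilon<s\le1$, the set $x+s(G-x)\subseteq G$ has area larger than $|G\setminus P|$, so it meets $P$. By compactness this also holds for $s=\sqrt\varepsilon$. Let $w_P$ and $w_G$ be the widths of the two boxes along one axis of $P$. Taking $x$ extreme along that axis shows that $G$ protrudes by at most $sw_G$ on either side. Hence $w_G\le w_P/(1-2s)$ and $w_P+2sw_G\le kw_P$. This holds for both axes, so $G\subseteq kP$. Moreover,
\[
|G|/|kP|\ge\alpha k^{-2}\ge1-5\sqrt\varepsilon\ge1-\varepsilon^{1/4}.
\]
Now apply Lemma~\ref{lem:cover} with exponent $\gamma/4$ to the boxes $kP_i$ and the set $\bigcup G_i$.

(b) Take the scene $(P_i,G_i)$ of Theorem~\ref{thm:main}(b). On input $(P_i)$, a safe post-processor must block $\bigcup G_i$. It receives the same input in the scene $(P_i,P_i)$, where the occupied area is only $|\bigcup P_i|$. \qed
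\end{proof}

The same results address the remark of Bhore et al.~\cite{bhore} for planar rectangles. Let $\varepsilon=N^{-\gamma}\le1/4$. A box covers at least a fraction $1-\sqrt\varepsilon$ of its $(1+\varepsilon)$-expansion. By Lemma~\ref{lem:cover}, expanding $N$ boxes therefore multiplies the area of their union by at most $C\gamma^{-2}$. If $2\gamma\le\gamma_N$, the factor can be as large as $c\log(1/\gamma)$. Indeed, in the scene of Theorem~\ref{thm:main}(b) with accuracy $1-\varepsilon^2$, each pair is aligned in its own frame, so $G_i\subseteq(1+\varepsilon)P_i$ by~\cite[Theorem~1]{schuster}.

\section{Concluding Remarks}\label{sec:conclusion}

We have located the object-level accuracy at which IoU begins to control a scene of rotated boxes. An error of $N^{-\gamma}$ per object suffices for every constant $\gamma>0$, and it no longer suffices once $\gamma$ decays as slowly as $\gamma_N$. The same threshold decides whether safety can be obtained at bounded cost in free space. The negative results are asymptotic and use very elongated, heavily overlapping boxes. They do not describe typical traffic. They show that below the threshold, a scene-level argument needs an assumption beyond IoU, for example on overlap or aspect ratio.

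Three questions remain open. (a) We do not know what happens when $\gamma$ tends to zero more slowly than $\gamma_N$, nor whether the scene IoU tends to $1$ for every fixed $\gamma$. (b) For $\gamma\le\gamma_N$, our bounds $c\gamma^2$ and $C/\log(1/\gamma)$ do not match. (c) We have not proved an analogue of Lemma~\ref{lem:cover} for freely rotated 3D boxes.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Around each point of a box, the set $E$ has large density at many consecutive scales. We add up these scales before taking the supremum over directions.

Scale so that $|E|=1$. Let $f$ be the indicator of $E$, and let $f^*$ be its Hardy--Littlewood maximal function. Put
\[
m=\lceil\log_2N\rceil,\qquad\ell=\max\bigl(1,\lfloor\tfrac14\log_2(1/\varepsilon)\rfloor\bigr),
\]
so that $\ell\le m\le16\ell/\gamma$. Boxes of area below $1/N$ contribute area at most $1$. For a small constant $c_1$ fixed below, the set $\{f^*>c_1\}$ has area at most $C$. It remains to bound the area of the set $Y$ of points $x$ that satisfy $f^*(x)\le c_1$ and lie in one of the given boxes $R$ with $1/N\le|R|\le2$.

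For integers $r$ and $j\ge0$ and a direction $v=(\cos\varphi,\sin\varphi)$, let $H_{r,j,\varphi}$ be convolution with the Gaussian probability density whose Fourier transform is
\[
\exp\bigl(-4^r(\xi\cdot v)^2-4^{r-j}|\xi|^2\bigr).
\]
Its standard deviation is comparable to $2^r$ along $v$ and to $2^{r-j}$ across $v$. For $q\in\ZZ$ and $j\ge1$, put $I_q=\{\ell q-\ell+1,\dots,\ell q\}$ and
\[
T_{q,j}(x)=\sup_\varphi\Bigl|\sum_{r\in I_q}(H_{r,j,\varphi}-H_{r,j-1,\varphi})f(x)\Bigr| .
\]

\smallskip\noindent\emph{A pointwise lower bound.}
Take $x\in Y$ and its box $R$, with long side in direction $\varphi$. Round the side lengths down to $2^{r_0}$ and $2^{r_0-j_0}$, where $j_0\ge0$. The bounds on $|R|$ give $|j_0-2r_0|\le m+2$. Let $q=\lfloor r_0/\ell\rfloor$ and $r\in I_q$. Then $0\le r_0-r\le2\ell-2$, so $4^{r_0-r}\le1/(2\varepsilon)\le N$. The copy of $R$ shrunk towards $x$ by the factor $2^{r-r_0}$ is therefore at least half covered by $E$. This gives $H_{r,j_0,\varphi}f(x)\ge c_0$ for an absolute $c_0>0$.

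Let $j_1=\max(0,j_0-C_1m)$ for a large integer constant $C_1$. If $j_1=0$, then $H_{r,j_1,\varphi}f(x)\le Cf^*(x)$. Otherwise, bounding the density by its maximum gives
\[
H_{r,j_1,\varphi}f(x)\le C2^{j_1-2r}\le C2^{(2-C_1)m}.
\]
Choose $c_1$ and $C_1$ so that both bounds are at most $c_0/2$. Telescoping in $j$ and summing over $r\in I_q$ yields $\sum_{j_1<j\le j_0}T_{q,j}(x)\ge c_0\ell/2$. This sum has at most $C_1m$ terms, all with $|j-2\ell q|\le C_2m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:point}
\sum_{(q,j):\ |j-2\ell q|\le C_2m}T_{q,j}(x)^2\ge c\,\ell^2/m\qquad(x\in Y).
\end{equation}

\smallskip\noindent\emph{An integral upper bound.}
Put $u_r=2^{r-j}|\xi|$ and $\psi(u)=e^{-u^2}-e^{-4u^2}$. The operator inside $T_{q,j}$ has multiplier
\[
\mu(\xi,\varphi)=\sum_{r\in I_q}\psi(u_r)\exp\bigl(-(2^ju_r)^2\cos^2(\varphi-\arg\xi)\bigr).
\]
For every $a>0$, the function $e^{-a^2\cos^2\varphi}$ has norm at most $Ca^{-1/2}$ in $L^2(0,2\pi)$, and its derivative has norm at most $Ca^{1/2}$. With $\omega(u)=\min(u,1/u)$ and norms taken in $\varphi$, we obtain
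\[
2^{j/2}\|\mu\|_2+2^{-j/2}\|\partial_\varphi\mu\|_2\le C\sum_{r\in I_q}\psi(u_r)(u_r^{-1/2}+u_r^{1/2})\le C\sum_{r\in I_q}\omega(u_r).
\]
The last sum is at most $4$, even when extended over all $r\in\ZZ$. Every smooth $2\pi$-periodic function $g$ satisfies $\sup|g|^2\le C(2^j\|g\|_2^2+2^{-j}\|g'\|_2^2)$. Applying this for each $x$ and using Plancherel's theorem gives
\[
\int T_{q,j}^2\,dx\le C\int|\hat f(\xi)|^2\sum_{r\in I_q}\omega(2^{r-j}|\xi|)\,d\xi .
\]
Now sum over the pairs in Equation~\ref{eq:point}. All pairs $(r,j)$ that occur satisfy $|j-2r|\le Cm$, so each value of $r-j$ occurs at most $Cm$ times. The total is at most $Cm\|f\|_2^2=Cm$. Hence $|Y|\le Cm^2/\ell^2\le C\gamma^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

Fix $(t,y)$ in the root, and let $Z_g$ count the tubes containing it after $g$ refinements. Condition on the first $g-1$ refinements. In each tube containing the point, the number of shifted strips through the point has the law of $X_{\Pi_g}(t)$, independently for different tubes. Some strips are then discarded. Thus $(Z_g)$ is dominated by a branching process with these offspring laws, each of mean $1$. In particular,
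\[
\EE Z_g\le1,\qquad\EE Z_\Gamma^2\le1+\sum_g\var_{\Pi_g}(t).
\]

(i) A strip rises by at most $M$ over $[0,M]$. For each $\lambda_u$, at least $M^2-2M$ of its strips are therefore kept. The total width of the final tubes is at least $(1-2/M)^\Gamma\ge1/2$, that is, $\int_0^1Z_\Gamma\,dy\ge1/2$. Cauchy--Schwarz gives $\frac14\le\EE\,U(t)\cdot\int_0^1\EE Z_\Gamma^2\,dy$, as required.

(ii) Let $s_j$ be the probability that a branching process with offspring law $X=X_\Pi(t)$ survives $j$ generations. Then $\Pr[Z_\Gamma>0]\le s_h\,\EE Z_{\Gamma-h}\le s_h$, and $s_{j+1}=\EE[1-(1-s_j)^X]$. For $0<s\le1$ and integers $x\ge0$,
\begin{equation}\label{eq:pade}
1-(1-s)^x\le\phi(x):=\frac{2xs}{2+(x-1)s}.
\end{equation}
This follows by induction on $x$ from the identity
\[
(1-s)(1-\phi(x))-(1-\phi(x+1))=\frac{x(x+1)s^3}{(2+(x-1)s)(2+xs)}\ge0 .
\]
The function $\phi$ is concave, $\phi(0)=0$, and $\EE[X\mid X\ge1]=1/\kappa$. Equation~\ref{eq:pade} with $s=s_j$ and Jensen's inequality give $s_{j+1}\le\kappa\,\phi(1/\kappa)$. Equivalently,
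\[
\frac1{s_{j+1}}\ge\frac1{s_j}+\frac{1-\kappa}{2\kappa}.
\]
Hence $s_h\le2\kappa/(h(1-\kappa))$, and integrating over $y$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

We split the integers into residue classes to a growing modulus $\Lambda$. The sparser a class is, the larger the modulus $K$ that we can use to split it further.

\smallskip\noindent\emph{Step 1: patterns from affine maps.}
Suppose a class of $\mathcal A_{i-1}$ lies in $\tau_0+\Lambda\ZZ$ with $0\le\tau_0<\Lambda$. Write its elements as $\tau=\tau_0+\Lambda\theta$, and let $K\le2\Lambda$. Suppose each of its children $B$ is given $K$ affine maps $f_1,\dots,f_K:\ZZ\to\ZZ/K\ZZ$. Let $\pi_B(\theta)$ be the fraction of residues that occur among the values $f_u(\theta)$. We claim that Equation~\ref{eq:split} holds with $e_i=2K/\Lambda$, provided that for all $\tau\in B$,
\begin{equation}\label{eq:mod}
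\pi_B(\theta)=1\qquad\text{and}\qquad\sum_{B'\text{ sibling of }B}\pi_{B'}(\theta)\le\frac23 .
\end{equation}

To see this, write $f_u(\theta)=y_u+b_u\theta$ with integers $0\le y_u,b_u<K$. Define $\Pi_{i,B}$ by
\[
\lambda_u(t)=\frac1K\Bigl(y_u+b_u\frac{t-\tau_0}{\Lambda}\Bigr).
\]
At $t=\tau$, the strips occupy the cells numbered $f_u(\theta)$ among the $K$ equal cells of $\mathbb R/\ZZ$. At $t=\tau+\sigma$ they have all moved in the same direction, by at most a fraction $\eta=K|\sigma|/\Lambda\le1/4$ of a cell. The coverage of a sibling $B'$ is thus at most $\frac54\pi_{B'}(\theta)$, and these sum to at most $5/6$. For $B$ itself, every cell starts with exactly one strip. The multiplicity $X$ is then at most $2$, and $\Pr[X=0]=\Pr[X=2]\le\eta$. Its variance is at most $2\eta$, which proves the claim.

\smallskip\noindent\emph{Step 2: the moduli and the set $A$.}
We start from $\Lambda=1$ and double $\Lambda$ until $\Lambda\ge L^{20}$. After that we run \emph{phases} as long as $\Lambda<2^L$. In a phase, let $n=2^r$ be the largest power of two with $(2L^4)^{2n}\le\Lambda$. Then $2\le n\le L$. Let $K$ be a product of $n$ distinct primes in $(L^4,2L^4]$, which exist by Chebyshev's estimates. By the choice of $n$,
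\[
\Lambda^{1/8}\le K\le\Lambda^{1/2}.
\]
The phase replaces $\Lambda$ by $\Lambda K$. There are $O(\log L)$ phases, and the final modulus $M$ lies in $[2^L,4^L]$.

Write $(a\mid q)$ for the Jacobi symbol. Let $p$ be a prime factor of $K$, and let $\theta\not\equiv\theta'\pmod p$. The sum of $((\theta-a)(\theta'-a)\mid p)$ over all $a$ modulo $p$ equals $-1$, so $(p-1)/2\ge p/3$ of its terms equal $-1$. Choose $J=O(\log L)$ with $(2L^4)^2(2/3)^J<1$. By a union bound over pairs, there are $a_1,\dots,a_J$ modulo $p$ such that the symbols $(\theta-a_j\mid p)$ determine $\theta$ modulo $p$. By the Chinese remainder theorem, we take integers $a_j$ that work for all $p\mid K$ at once.

Discard $\tau$ if, in some phase, $\lfloor\tau/\Lambda\rfloor-a_j$ has a common factor with $K$ for some $j$. As $\Lambda K$ divides $M$, a phase discards at most a fraction $nJ/L^4$ of $\{0,\dots,M-1\}$. The total fraction is below $1/L$ for large $L$. Let $A$ be the remaining set.

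\smallskip\noindent\emph{Step 3: the doubling levels.}
At the $i$-th doubling, $\Lambda=2^{i-1}$ and $K=2$, and we split each class by the parity of $\theta$. Here and below, empty classes are omitted. The child with $\theta\equiv b\pmod 2$ receives the maps $0$ and $1+\theta-b$. Its fraction $\pi_B$ is $1$ on itself and $1/2$ on its sibling. Thus Equation~\ref{eq:mod} holds, with $e_i=2^{3-i}$.

\smallskip\noindent\emph{Step 4: the levels of a phase.}
We must reveal all symbols $(\theta-a_j\mid p)$ in few levels. We first reveal products of these symbols, so that siblings at later levels are forced to differ in many places.

Index the prime factors of $K$ as $p_x$ with $x\in\{0,1\}^r$. For $S\subseteq\{1,\dots,r\}$ and $\omega\in\{0,1\}^S$, let $q_\omega$ be the product of the $p_x$ with $x|_S=\omega$. For fixed $S$, these numbers are pairwise coprime and have product $K$. The \emph{$(j,S)$-signature} of $\theta$ is the vector
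\[
\bigl((\theta-a_j\mid q_\omega)\bigr)_{\omega\in\{0,1\}^S}.
\]
For $\tau\in A$ its entries are $\pm1$.

Put $d=\lceil\log_2(4r)\rceil$. Let $\mathcal S$ consist of the sets $S$ that become an initial segment of $\{1,\dots,r\}$, possibly empty, when their $\min(d-1,\#S)$ largest elements are deleted. It contains $\{1,\dots,r\}$ and has at most $(r+1)^d$ members. Let $D(S)$ consist of the $\min(d,\#S)$ largest elements of $S$. Then
\begin{equation}\label{eq:closed}
S\in\mathcal S,\ b\in D(S)\quad\Longrightarrow\quad S\setminus\{b\}\in\mathcal S .
\end{equation}
Indeed, this is immediate if $\#S\le d$. Otherwise, deleting the $d-1$ largest elements of $S\setminus\{b\}$ leaves $S\setminus D(S)$, which is an initial segment.

For $j=1,\dots,J$, go through $\mathcal S$ in order of nondecreasing size. At the level $(j,S)$, split every class by its $(j,S)$-signature. The levels with $S=\{1,\dots,r\}$ together determine $\theta$ modulo $K$. The phase therefore ends with the residue classes of $A$ modulo $\Lambda K$.

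\smallskip\noindent\emph{Step 5: the maps of a level.}
Let $B$ be a class created at the level $(j,S)$, with signature $(s_\omega)$. Each $q_\omega>1$ is odd and squarefree, so half of its units have Jacobi symbol $-1$. Choose a unit $g_\omega$ with $(g_\omega\mid q_\omega)=s_\omega$. For $u\in\ZZ/q_\omega\ZZ$, define
\[
f^\omega_u(\theta)=
\begin{cases}
u\,g_\omega(\theta-a_j)&\text{if }(u\mid q_\omega)=-1,\\
u&\text{otherwise.}
\end{cases}
\]
If $(\theta-a_j\mid q_\omega)=s_\omega$, multiplication by $g_\omega(\theta-a_j)$ permutes the residues of symbol $-1$, so every residue is attained. If $(\theta-a_j\mid q_\omega)=-s_\omega$, no residue of symbol $-1$ is attained. Units make up at least a fraction $1-n/L^4\ge2/3$ of all residues, so in this case at most $2/3$ of the residues are attained.

Combine all tuples $(f^\omega_{u_\omega})_\omega$ by the Chinese remainder theorem into $K$ affine maps modulo $K$. The attained fractions multiply. Hence $\pi_B=1$ on $B$, and
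\begin{equation}\label{eq:dist}
\pi_B(\theta)\le(2/3)^\nu
\end{equation}
whenever the signature of $\theta$ differs from that of $B$ in $\nu$ entries.

Now let $B'$ be a sibling of $B$, and let $\delta(\omega)=\pm1$ be the entrywise quotient of their signatures. Take $b\in D(S)$. By Equation~\ref{eq:closed}, the two classes have the same $(j,S\setminus\{b\})$-signature. The Jacobi symbol is multiplicative in its modulus, so $\delta(\omega)\delta(\omega')=1$ whenever $\omega$ and $\omega'$ differ only in coordinate $b$. Thus $\delta$ is constant on each of $h=2^{\#S-\#D(S)}$ groups of $w=2^{\#D(S)}$ entries. Different siblings give different $\delta$, none of them identically $1$. Applying Equation~\ref{eq:dist} to each sibling gives, for $\tau\in B$,
\[
\sum_{B'}\pi_{B'}(\theta)\le\bigl(1+(2/3)^w\bigr)^h-1 .
\]
If $\#S\le d$, then $h=1$ and the right side is at most $2/3$. Otherwise $w\ge4r$ and $h\le2^r$, so $h(2/3)^w\le(32/81)^r<0.4$. The right side is then at most $e^{0.4}-1<2/3$. This proves Equation~\ref{eq:mod}.

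\smallskip\noindent\emph{Step 6: counting.}
The last partition consists of residue classes modulo $M$, hence of singletons. Every pattern has size $K\le M$. Since $r\le\log_2L$, the number of levels satisfies
\[
W\le C(\log L)^2\,(1+\log_2L)^{3+\log_2\log_2L}\le\exp\bigl(C(\log\log L)^2\bigr).
\]
In particular, $W\le L$ for large $L$. The doubling levels contribute at most $\sum_{i\ge1}i^22^{3-i}=48$ to $\sum_ii^2e_i$. Every other level has $e_i\le2\Lambda^{-1/2}\le2L^{-10}$, so these levels contribute at most $2W^3L^{-10}\le2$. \qed

\end{document}
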